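# Linear Convergence of a Douglas-Rachford Solver for Markovian Information-Theoretic Problems: Counterexamples and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we revisit the theorem of Huang, El Gamal and El Gamal that relaxed Douglas-Rachford splitting (DRS) converges locally linearly for a strongly convex and a restricted weakly convex function. The theorem is false as stated, so no proof at full strength exists. Under its hypotheses the error can decay as slowly as $k^{-1/2}$, and the iterates can cycle. We determine exactly the constants for which the statement is true and prove it there by a contraction. For all other constants, we give a short proof of a corrected statement with a sharp smoothness threshold on the penalty and one added gradient inequality. That inequality holds after almost every linear perturbation of the objective. The slow rate also occurs in a binary information bottleneck problem.

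## I. Introduction

Objectives built from entropies often separate into a convex part and a weakly convex part, which makes splitting methods natural solvers. Huang, El Gamal and El Gamal [1] proposed two such solvers and asserted a locally linear rate from curvature bounds alone. We examine how much of this assertion is true and how briefly it can be proved.

### A. Information Bottleneck and Privacy Funnel

For a Markov chain $Y\to X\to Z$, the information bottleneck (IB) [2] chooses $p(z|x)$ to minimize $\gamma I(X;Z)-I(Y;Z)$. The privacy funnel (PF) [3] minimizes $\beta I(Y;Z)-I(X;Z)$. Both are treated in [1] as two-block problems with a linear constraint. The main result there, Theorem 1, concerns general functions, as do its variants, Theorems 2 and 3.

### B. Analyses of Splitting Solvers

When strong convexity outweighs weak convexity, DRS can be analyzed through reflection operators [8]–[10]. Outside that regime, Li and Pong [4] obtain rates from the Kurdyka-Łojasiewicz (KŁ) exponent of a merit function.

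The closest works to ours are [5] and [6]. Themelis and Patrinos [5] identify the iteration studied here with DRS and prove a tight decrease estimate for the Douglas-Rachford envelope. Atenas [6] combines that estimate with a general theory of descent methods to get a linear rate. He assumes an error bound and separation of critical values, which together imply KŁ exponent $1/2$ [7].

For IB, slowing of the Blahut-Arimoto algorithm near phase transitions is documented in [11]. A recent splitting solver [12] has rates expressed through the KŁ exponent. We know of no earlier counterexample to [1].

### C. Contributions

**Table I. Summary of the results for Solver I** (notation in Section II)

| Result | Penalty | Further condition | Conclusion |
|---|---|---|---|
| Theorem 1(a) | as in [1] | $\sigma>\omega$ | globally linear |
| Theorem 1(b) | as in [1] | $\sigma\le\omega$ | can be sublinear |
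| Theorem 2(a) | $c>\max\{\omega,\ell\}$ | none | bounded, stationary cluster points |
| Theorem 2(b) | $c>\max\{\omega,\ell\}$ | inequality (Ł) | linear |
| Theorem 2(c) | $\omega<c<\ell$ | even with (Ł) | can cycle |
| Theorem 3 | $c>\max\{\omega,\ell\}$ | almost every linear term | linear |

Our proof of Theorem 2(a),(b) works directly on the iterates. Compared with the route through [5] and [6], it needs no equivalence theorem between algorithms, no theory of envelopes or subdifferentials, and no abstract convergence theorem. It also has no cases in the relaxation parameter $\alpha$, because $\alpha=2$ is the worst case of a single identity.

That identity comes from the proof of [5, Theorem 4.1]. The passage from a gradient inequality to geometric decay is Polyak's [13], localized as in [14]. The contraction argument follows [8]–[10]. The use of generic linear perturbations follows work such as [15], and we apply it to Robinson's normal map [16]. All these steps are proved below, using only textbook facts.

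## II. Problem Formulation

### A. The Two-Block Problem

We minimize $F(p)+G(q)$ subject to $Ap=Bq$, where $p\in\mathbb R^m$ and $q\in\mathbb R^n$. The augmented Lagrangian is
$$\mathcal L_c(p,q,\nu)=F(p)+G(q)+\langle\nu,Ap-Bq\rangle+\tfrac c2\|Ap-Bq\|^2 .$$
A point is *stationary* if $Ap=Bq$, $\nabla F(p)=-A^T\nu$ and $\nabla G(q)=B^T\nu$.

**Assumption 1.**

- $F$ is $\sigma_F$-strongly convex and has an $L_p$-Lipschitz gradient.
- $G$ is $C^1$, bounded below, and $\omega_G$-restricted weakly convex:
$$G(q')\ge G(q)+\langle\nabla G(q),q'-q\rangle-\tfrac{\omega_G}2\|Bq'-Bq\|^2.\tag{1}$$
- $A$ is symmetric positive definite, with extreme eigenvalues $\mu_A\le\lambda_A$.

The lower bound on $G$ is part of the definitions in [1], where functions are nonnegative. Put
$$f(u)=F(A^{-1}u),\quad \Phi(q)=f(Bq)+G(q),\quad \sigma=\frac{\sigma_F}{\lambda_A^2},\quad \ell=\frac{L_p}{\mu_A^2},\quad\omega=\omega_G .$$
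Then $f$ is $\sigma$-strongly convex and $\ell$-smooth, and $\Phi$ is the objective on the feasible set.

### B. The Solvers

For $0<\alpha\le2$, *Solver I* is
$$\begin{aligned}
\nu_{1/2}^{k+1}&=\nu^k-(1-\alpha)c(Ap^k-Bq^k),& p^{k+1}&\in\arg\min_p\mathcal L_c(p,q^k,\nu^{k+1}_{1/2}),\\
\nu^{k+1}&=\nu_{1/2}^{k+1}+c(Ap^{k+1}-Bq^k),& q^{k+1}&\in\arg\min_q\mathcal L_c(p^{k+1},q,\nu^{k+1}).
\end{aligned}$$
*Solver II* is
$$\begin{aligned}
p^{k+1}&\in\arg\min_p\mathcal L_c(p,q^k,\nu^k),&\nu_{1/2}^{k+1}&=\nu^k-(1-\alpha)c(Ap^{k+1}-Bq^k),\\
q^{k+1}&\in\arg\min_q\mathcal L_c(p^{k+1},q,\nu_{1/2}^{k+1}),&\nu^{k+1}&=\nu_{1/2}^{k+1}+c(Ap^{k+1}-Bq^{k+1}).
\end{aligned}$$

We take the solvers to be well defined, meaning that each subproblem has a minimizer for every input. The updates in [1] are written over probability simplices but analyzed through unconstrained optimality conditions. Our positive results likewise concern unconstrained updates. The counterexamples of Section V apply under either reading.

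Write $w^k=(p^k,Bq^k,\nu^k)$. *Linear convergence* means $\|w^k-w^*\|=O(\rho^k)$ for some $\rho<1$. The statement under study is the following.

**Claim** ([1, Theorem 1]). *Under Assumption 1, if $0<\alpha\le2$ and*
$$c>\max\Big\{\omega_G,\ \frac{L_p+\sigma_F}{\alpha\mu_A^2}\Big\},\tag{2}$$
*then the sequence $w^k$ of Solver I is bounded and converges to a stationary point at a locally linear rate.*

## III. Main Results

We first determine when the Claim is true.

**Theorem 1.** *Fix $A$, constants $0<\sigma_F\le L_p$ and $\omega_G>0$, a parameter $\alpha\in(0,2]$, and $c$ satisfying (2).*

*(a) If $\sigma>\omega$, the Claim holds for all $F,G,B$ satisfying Assumption 1, from every starting point, with*
$$\rho=1-\frac{\alpha c(\sigma-\omega)}{(c+\sigma)(c-\omega)} .$$

*(b) If $\sigma\le\omega$, the Claim fails for some nonnegative analytic $F,G$ and $B=I$. The instance has exactly one stationary point $w^*$, a global minimizer. There are runs starting arbitrarily near it with $\|w^k-w^*\|\ge Ck^{-1/2}$ for some $C>0$ and all $k\ge1$.*

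*Proof sketch.* Under (2), the reflection associated with $f$ shrinks distances by the factor $(c-\sigma)/(c+\sigma)$. The reflection associated with $G$ expands them by at most $(c+\omega)/(c-\omega)$. If $\sigma\le\omega$, the two curvatures can cancel and leave a quartic minimum. The full proof is in Appendix B.

The argument in [1] breaks at two places.

1. Its derivation of the exponent $1/2$ uses [7, Lemma 2.1] to bound $\|\nabla\mathcal L_c\|$ away from zero near a stationary point. That lemma concerns non-stationary points.
2. The proof of [1, Lemma 6] applies a lower bound for $\langle\nabla F(p)-\nabla F(p'),p-p'\rangle$ to $F(p)-F(p')-\langle\nabla F(p'),p-p'\rangle$. For a quadratic, the second quantity is half the first.

The second error affects the penalty threshold. The first requires an added hypothesis.

**Definition 1.** A stationary point $(p^*,q^*,\nu^*)$ satisfies (Ł) if there are $\kappa,\varepsilon>0$ such that
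$$\Phi(q)-\Phi(q^*)\le\kappa\|\zeta\|^2\tag{Ł}$$
whenever $\nabla\Phi(q)=B^T\zeta$, $\|\zeta\|\le\varepsilon$ and $\|Bq-Bq^*\|\le\varepsilon$.

For invertible $B$, this is the one-sided Łojasiewicz inequality for $\Phi$ with exponent $1/2$. In that case it holds, for example, wherever $\Phi$ has a nonsingular Hessian.

**Theorem 2.** *Let Assumption 1 hold, with $0<\alpha\le2$ and $c>\max\{\omega,\ell\}$.*

*(a) Every sequence $w^k$ of Solver I is bounded, and its cluster points are stationary.*

*(b) If one cluster point satisfies (Ł), the whole sequence converges to it linearly.*

*(c) The threshold $\ell$ is sharp. For every $\alpha\in(0,2]$ and $\theta\in(0,1)$, some instance with $\omega<c=\theta\ell$ and strongly convex $\Phi$ has a run of period two.*

*Proof sketch.* Each step lowers $\mathcal L_c$ by at least a multiple of the squared constraint residual. By (Ł), the remaining gap in $\mathcal L_c$ is at most another multiple of it, so the gap decays geometrically. Appendix A proves (a) and (b), and Section V-B proves (c).

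If $\alpha\le1+\sigma_F/L_p$, then (2) implies $c>\ell$, so Theorem 2 covers every penalty allowed in [1]. For larger $\alpha$, condition (2) admits cycles.

The next result shows that instances violating (Ł) are exceptional.

**Theorem 3.** *Keep the hypotheses of Theorem 2 and replace $F(p)$ by $F(p)-\langle b,Ap\rangle$. For Lebesgue-almost every $b\in\mathbb R^m$, all stationary points satisfy (Ł). Hence Solver I converges linearly to a stationary point from every start.*

*Proof sketch.* Stationarity can be written as $N(x)=b$ for a Lipschitz map $N$, and (Ł) holds at its regular values. The full proof is in Appendix C.

The proof of Theorem 2 also repairs [1, Theorem 2].

**Corollary 1.** *Let $F$ be convex and $C^1$, let $G$ be $L_q$-smooth with $G+\frac{\sigma_G}2\|\cdot\|^2$ convex ($\sigma_G\ge0$), and let $B$ be symmetric positive definite with least eigenvalue $\mu_B$. Suppose $F(p)+G(B^{-1}Ap)$ is bounded below and tends to infinity with $\|Ap\|$. If $0<\alpha<2$ and*
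$$c>\frac{\alpha\sigma_G+\sqrt{\alpha^2\sigma_G^2+8(2-\alpha)L_q^2}}{(4-2\alpha)\mu_B^2},$$
*then Theorem 2(a),(b) hold for the sequence $(Ap^k,q^k,\nu^k)$ of Solver II, with the two blocks exchanged in (Ł).*

*Proof.* See Appendix D.

## IV. Applications

Restricting attention to entropy functions does not remove the slow rate. Theorem 5 of [1] asserts a linear rate for Solver II on the IB splitting
$$p=p_{z|x},\quad q=(p_z,p_{z|y}),\quad F=-\gamma H(Z|X),\quad G=(\gamma-1)H(Z)+H(Z|Y).$$
Here $B=I$, and $Ap$ lists the distributions of $Z$ and $Z|Y$ induced by $p$. The following instance contradicts that assertion.

**Theorem 4.** *Let $X,Y,Z$ take values in $\{\pm1\}$, with $X,Y$ uniform and $\mathbb E[XY]=\eta\in(0,1)$. Take $\gamma=\eta^2$ and run Solver II over distributions whose masses are all at least $\epsilon\in(0,\frac12)$. For every $0<\alpha<2$ and $c>1/(2\epsilon)$, there are runs starting arbitrarily near the uniform encoder that converge to it with error at least $Ck^{-1/2}$, where $C>0$.*

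*Proof.* See Appendix E.

## V. Evaluation

We evaluate the solvers exactly on the family
$$A=B=1,\qquad F(p)=\tfrac L2p^2,\qquad G(q)=1+\cos q,\qquad c>1.\tag{3}$$
The function $G$ is nonnegative, $1$-smooth, $1$-Lipschitz and $1$-weakly convex. The optimality conditions of Solver I are
$$\nu^k=-Lp^k,\qquad cq^k-\sin q^k=(c-L)p^k,\qquad (c+L)(p^{k+1}-p^k)=\alpha c(q^k-p^k).\tag{4}$$
They determine the run, since $cq-\sin q$ is strictly increasing. We choose starting points satisfying the first two relations.

### A. Sublinear Convergence

**Lemma 1.** *Let $t_0>0$ and $Kt_0^2\le\frac14$. Suppose $0\le t_k-t_{k+1}\le Kt_k^3$ whenever $0<t_k\le t_0$. Then $t_k\ge(t_0^{-2}+4Kk)^{-1/2}$ for all $k$.*

*Proof.* By induction, $0<t_k\le t_0$. Since $(1-s)^{-2}\le1+4s$ on $[0,\frac14]$,
$$t_{k+1}^{-2}\le t_k^{-2}(1-Kt_k^2)^{-2}\le t_k^{-2}+4K.\qquad∎$$

Take $L=1$. Then $\Phi'(q)=q-\sin q$, so the origin is the only stationary point and is the global minimizer. If $p^k>0$, then (4) gives $q^k>0$ and
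$$(c-1)(p^k-q^k)=q^k-\sin q^k\in\big(0,(q^k)^3/6\big).$$
Thus $q^k<p^k$, and
$$0<p^k-p^{k+1}\le\frac{\alpha c}{6(c^2-1)}(p^k)^3 .$$
By Lemma 1, $p^k\ge Ck^{-1/2}$ for every small $p^0>0$. This holds for all $\alpha\in(0,2]$ and all $c>1$, and it refutes the Claim.

Now consider Solver II on any scalar problem with $A=B=1$, $F$ convex and $G''\ge-\omega>-c$. Start with $\nu^0=G'(q^0)$ and put $h(q)=cq+G'(q)$. The updates give $\nu^k=G'(q^k)$ and
$$F'(p^{k+1})+G'(q^k)+c(p^{k+1}-q^k)=0,\qquad h(q^{k+1})-h(q^k)=\alpha c(p^{k+1}-q^k).\tag{5}$$
As a function of $p^{k+1}$, the first left-hand side has slope at least $c$ and equals $\Phi'(q^k)$ at $q^k$. Also $h'\ge c-\omega$. Hence, if $\Phi'(q^k)\ge0$,
$$0\le q^k-p^{k+1}\le\frac{\Phi'(q^k)}c,\qquad 0\le q^k-q^{k+1}\le\frac{\alpha\,\Phi'(q^k)}{c-\omega}.\tag{6}$$
For (3) with $L=1$, Lemma 1 applies again. This refutes Theorems 2 and 3 of [1].

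### B. Cycles

Fix $\alpha\in(0,2]$ and $\theta\in(0,1)$, and let $L=c/\theta$. By (4), the run alternates between $(p,q)$ and $(-p,-q)$ if
$$p=-\frac{\alpha c\,q}{2L+(2-\alpha)c},\qquad \frac{\sin q}q=c\tau,\qquad\text{where }\ \tau=\frac{2+2\theta-\alpha}{2+2\theta-\alpha\theta}\in(0,1).$$
For any small $q>0$, the choice $c=\sin q/(\tau q)$ exceeds $\omega=1$ and yields such a cycle. Moreover $\Phi''\ge L-1>0$. This proves Theorem 2(c).

These instances satisfy (2) whenever $(1+\sigma_F/L)/\alpha<\theta<1$. Any $\sigma_F\in(0,L]$ is a valid strong convexity constant, and the embedding below makes it the exact one.

### C. Simplex Constraints

Identify the scalar $t$ with $(\frac12,\frac12)+t(1,-1)/\sqrt2$, and let $t_\perp$ be the orthogonal coordinate centered at $(\frac12,\frac12)$. Take $A=B=I_2$, add $\frac{\sigma_F}2t_\perp^2$ to $F$, and let $G$ be independent of $t_\perp$.

The orthogonal components of the iterates stay zero if they start at zero. The runs above can be taken arbitrarily small, so their primal iterates lie in the relative interior of the probability simplex. They are therefore also runs of the constrained solvers.

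## VI. Conclusions

The curvature bounds of [1] guarantee a linear rate for Solver I exactly when $\sigma_F>\omega_G\lambda_A^2$. In the remaining range, the rate follows from $c>\max\{\omega,\ell\}$ and (Ł), and neither the bound $c>\ell$ nor (Ł) can be dropped. Although (Ł) is generic, a linear rate can fail at particular IB trade-off parameters. Our positive results do not cover active simplex constraints.

## Appendix A. Convergence Analysis

### A. Preliminaries

Let $D(u,u')=f(u)-f(u')-\langle\nabla f(u'),u-u'\rangle$, and write $d=u'-u$ and $e=\nabla f(u')-\nabla f(u)$. Smoothness gives
$$\|e\|\le\ell\|d\|,\qquad|D(u,u')|\le\tfrac\ell2\|d\|^2.\tag{7}$$
With strong convexity we also have the standard inequalities [17, Theorems 2.1.5 and 2.1.12]
$$D(u,u')\ge\max\Big\{\frac\sigma2\|d\|^2,\ \frac{\|e\|^2}{2\ell}\Big\},\qquad\Big\|e-\frac{\ell+\sigma}2d\Big\|\le\frac{\ell-\sigma}2\|d\|.\tag{8}$$

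Let $c>\omega$. By (1), the function $G(q)+\frac c2\|Bq-x\|^2$ is convex in $q$. Its minimizers are the solutions of
$$\nabla G(q)=cB^T(x-Bq).\tag{9}$$
Take two pairs $(x,q)$ and $(x',q')$ satisfying (9), and put $\Delta x=x-x'$ and $\Delta v=Bq-Bq'$. Adding (1) in both orders gives
$$\langle\Delta x-\Delta v,\Delta v\rangle\ge-\frac\omega c\|\Delta v\|^2,\qquad\text{hence}\qquad\|\Delta v\|\le\frac c{c-\omega}\|\Delta x\|.\tag{10}$$
So $P(x):=Bq$ is well defined and Lipschitz.

For a run of Solver I, set
$$u^k=Ap^k,\quad v^k=Bq^k,\quad r^k=v^k-u^k,\quad d^k=u^{k+1}-u^k,\quad e^k=\nabla f(u^{k+1})-\nabla f(u^k).$$
The two dual updates add up to $\nu^{k+1}-\nu^k=cd^k-\alpha cr^k$. Together with the optimality conditions for $p$ and $q$, this gives, for $k\ge1$,
$$\nu^k=-\nabla f(u^k),\qquad v^k=P\big(u^k-\nabla f(u^k)/c\big),\qquad cd^k+e^k=\alpha c\,r^k.\tag{11}$$
Finally, suppose that
$$u^*=P\big(u^*-\nabla f(u^*)/c\big).\tag{12}$$
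Then (9) supplies $q^*$ with $Bq^*=u^*$ such that $(A^{-1}u^*,q^*,-\nabla f(u^*))$ is stationary.

### B. Proof of Convergence

Assume $c>\max\{\omega,\ell\}$ and define
$$E(u,q)=G(q)+f(u)+\langle\nabla f(u),Bq-u\rangle+\tfrac c2\|Bq-u\|^2 .$$
By (11), $E(u^k,\cdot)=\mathcal L_c(p^k,\cdot,\nu^k)$, so $q^k$ minimizes it. Write $E_k=E(u^k,q^k)$. Since $E(u,q)=\Phi(q)-D(Bq,u)+\frac c2\|Bq-u\|^2$, relations (7) and (11) give
$$\Phi(q)\le E(u,q)\le\Phi(q)+c\|Bq-u\|^2,\qquad\|r^k\|\le\tfrac2\alpha\|d^k\|.\tag{13}$$

**Lemma 2 (Sufficient Decrease).** *For $k\ge1$, we have $E_k-E_{k+1}\ge\delta\|d^k\|^2$ with $\delta=\frac\sigma2(1-\ell/c)$.*

*Proof.* Drop the index on $d,e,r$ and put $D=D(u^k,u^{k+1})$. Use $E_{k+1}\le E(u^{k+1},q^k)$, expand, and substitute $r=(cd+e)/(\alpha c)$:
$$\begin{aligned}E_k-E_{k+1}&\ge D+\langle cd-e,r\rangle-\frac c2\|d\|^2\\&=D+\frac{c^2\|d\|^2-\|e\|^2}{\alpha c}-\frac c2\|d\|^2.\end{aligned}\tag{14}$$
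The numerator is nonnegative, so replacing $\alpha$ by $2$ can only lower the right side. By (8), what remains is
$$D-\frac{\|e\|^2}{2c}\ge\Big(1-\frac\ell c\Big)D\ge\delta\|d\|^2.\qquad∎$$

*Proof of Theorem 2(a).* By Lemma 2 and (13),
$$E_1\ge E_k\ge\Phi(q^k)\ge f(v^k)+\inf G .$$
As $f$ is coercive, $v^k$ is bounded and $E_k$ decreases to a finite limit $E_\infty$. Hence $d^k\to0$ and $r^k\to0$. It follows that $u^k$ and $\nu^k=-\nabla f(u^k)$ are bounded. By (11) and continuity of $P$, every cluster point $u^*$ of $u^k$ satisfies (12). ∎

### C. Rate of Convergence Analysis

*Proof of Theorem 2(b).* Let the cluster point $(p^*,Bq^*,\nu^*)$ satisfy (Ł), and put $u^*=Bq^*$. By (9), $q^*$ minimizes $E(u^*,\cdot)$. So (13) gives
$$\Phi(q^*)=E(u^*,q^*)\le E(u^*,q^k)\le E_k+c\|v^k-u^*\|^2 .$$
Passing to a subsequence shows $\Phi(q^*)\le E_\infty$.

Optimality of $q^k$ reads $\nabla\Phi(q^k)=B^T\zeta^k$, where
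$$\zeta^k=\nabla f(v^k)-\nabla f(u^k)-cr^k,\qquad\|\zeta^k\|\le2c\|r^k\|.$$
Choose $k_0$ such that $\|r^k\|\le\varepsilon/2$ and $\|\zeta^k\|\le\varepsilon$ for all $k\ge k_0$. Put $g_k=E_k-E_\infty$. If $k\ge k_0$ and $\|u^k-u^*\|\le\varepsilon/2$, then (13), (Ł) and Lemma 2 give
$$g_k\le\Phi(q^k)-\Phi(q^*)+c\|r^k\|^2\le(4\kappa c^2+c)\|r^k\|^2\le M(g_k-g_{k+1})$$
for a constant $M>1$. For these $k$, with $\rho=\sqrt{1-1/M}$,
$$g_{k+1}\le\rho^2g_k,\qquad\|d^k\|\le\sqrt{g_k/\delta}.\tag{15}$$

Since $u^*$ is a cluster point and $g_k\to0$, some $K\ge k_0$ satisfies
$$\|u^K-u^*\|+\frac{\sqrt{g_K/\delta}}{1-\rho}\le\frac\varepsilon2 .$$
By induction using (15), every $k\ge K$ has $\|u^k-u^*\|\le\varepsilon/2$ and $\|d^k\|\le\rho^{k-K}\sqrt{g_K/\delta}$. Thus $u^k$ converges linearly, necessarily to $u^*$. By (11), $w^k$ is a Lipschitz function of $u^k$, so it converges linearly too. ∎

## Appendix B. Proof of Theorem 1

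(a) Put $s=u+\nabla f(u)/c$ and $x=u-\nabla f(u)/c$. By strong convexity, $u\mapsto s$ is a bijection with $c\|\Delta s\|\ge(c+\sigma)\|\Delta u\|$. Condition (2) implies $c>(\ell+\sigma)/2$, so the last inequality in (8) gives $c\|\Delta x\|\le(c-\sigma)\|\Delta u\|$. Hence
$$\|\Delta x\|\le\frac{c-\sigma}{c+\sigma}\|\Delta s\|.$$
For $v=P(x)$, (10) gives
$$\|2\Delta v-\Delta x\|^2\le\|\Delta x\|^2+\frac{4\omega}c\|\Delta v\|^2\le\Big(\frac{c+\omega}{c-\omega}\Big)^2\|\Delta x\|^2 .$$
By (11) and $u=(s+x)/2$, one iteration is the map
$$s\mapsto s+\alpha(P(x)-u)=\big(1-\tfrac\alpha2\big)s+\tfrac\alpha2\big(2P(x)-x\big).$$
Its Lipschitz constant is at most
$$1-\frac\alpha2+\frac\alpha2\cdot\frac{c-\sigma}{c+\sigma}\cdot\frac{c+\omega}{c-\omega}=\rho<1 .$$
By Banach's theorem, $s^k$ converges at rate $\rho$ to a fixed point, at which (12) holds. Since $w^k$ is a Lipschitz function of $s^k$, (a) follows.

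(b) Let $a$ be a unit eigenvector of $A$ for $\lambda_A$. Take
$$B=I,\qquad F(p)=\tfrac{\sigma_F}2\|p\|^2,\qquad G(q)=\sigma\big(1+\cos\langle a,q\rangle\big).$$
Assumption 1 holds because $\sigma\le\omega$. The problem separates in an eigenbasis of $A$. Orthogonally to $a$, $\Phi$ is a positive definite quadratic, and components that start at zero stay zero. Along $a$, use the variable $u=Ap$ and divide $\mathcal L_c$ and $\nu$ by $\sigma$. This gives (3) with $L=1$ and penalty $c/\sigma>1$, so Section V-A applies. ∎

## Appendix C. Proof of Theorem 3

We use a standard consequence of Rademacher's theorem and the area formula [18, Chapter 3]. If $N:\mathbb R^m\to\mathbb R^m$ is Lipschitz, then for almost every $b$, the map $N$ is differentiable with invertible derivative at every point of $N^{-1}(b)$.

Fix such a $b$ for the Lipschitz map
$$N(x)=\nabla f(P(x))+c(x-P(x)).$$
The perturbed objective is $\Phi_b(q)=\Phi(q)-\langle b,Bq\rangle$. Suppose $\nabla\Phi_b(q)=B^T\zeta$, and put
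$$x=Bq+\big(b+\zeta-\nabla f(Bq)\big)/c .$$
Then (9) holds, so $P(x)=Bq$ and $N(x)=b+\zeta$. In particular, a stationary $q^*$, with $\zeta=0$, gives a point $x^*\in N^{-1}(b)$.

If $\|\zeta\|$ and $\|Bq-Bq^*\|$ are small, then $x$ is near $x^*$. Invertibility of $N'(x^*)$ gives $\|x-x^*\|\le C\|\zeta\|$, and (10) gives $\|Bq-Bq^*\|\le C'\|\zeta\|$. Since $f$ is convex, $\Phi_b$ satisfies (1). Therefore
$$\Phi_b(q)-\Phi_b(q^*)\le\langle\zeta,Bq-Bq^*\rangle+\tfrac\omega2\|Bq-Bq^*\|^2\le\big(C'+\tfrac\omega2C'^2\big)\|\zeta\|^2 .$$
This is (Ł). The linear term changes none of the constants in Assumption 1, so Theorem 2 applies. ∎

## Appendix D. Proof of Corollary 1

For a run of Solver II, the triples $(q^k,p^{k+1},-\nu^k)$ form a run of Solver I with $(F,A)$ and $(G,B)$ exchanged. In the exchanged problem,
$$f=G\circ B^{-1},\qquad \ell=L_q/\mu_B^2,\qquad \omega=0,\qquad D\ge-\frac{\sigma_G}{2\mu_B^2}\|d\|^2 .$$
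Inequality (14) does not use convexity of $f$. It yields the conclusion of Lemma 2 with
$$\delta=\Big(\frac1\alpha-\frac12\Big)c-\frac{\sigma_G}{2\mu_B^2}-\frac{\ell^2}{\alpha c}.$$
The bound on $c$ says exactly that $\delta>0$, and this implies $c>\ell$. After Lemma 2, Appendix A uses strong convexity only for coercivity, which is now assumed. The rest of the proof is unchanged. ∎

## Appendix E. Proof of Theorem 4

We use natural logarithms. On the feasible set, $F$ is strictly convex and $\nabla^2G\succeq-I/(2\epsilon)$. Both subproblems therefore have unique minimizers, and the updates preserve invariance under $(x,y,z)\mapsto(-x,-y,-z)$. Thus the following form is preserved:
$$p(z|x)=\tfrac12(1+zx\,t/\eta),\qquad q=\Big(\tfrac12,\ \tfrac12(1+zy\,s)\Big),\qquad\nu=\big(0,\ \tfrac12zy\,\lambda\big).$$
Let $\varphi(s)=\int_0^s\operatorname{artanh}\xi\,d\xi$. Up to a constant,
$$\mathcal L_c=\eta^2\varphi(t/\eta)-\varphi(s)+\lambda(t-s)+\tfrac c2(t-s)^2 .$$
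This is a scalar problem of the type in (5), with
$$\Phi'(s)=\eta\operatorname{artanh}(s/\eta)-\operatorname{artanh}s=\sum_{j\ge1}\frac{\eta^{-2j}-1}{2j+1}s^{2j+1}.$$
So $0<\Phi'(s)\le Cs^3$ for small $s>0$.

Start with a small $s^0>0$ and $\lambda^0=-\operatorname{artanh}s^0$. By (6) and induction, the solutions of (5) lie in $(0,s^0]$, so the mass constraints are never active. Lemma 1 gives $s^k\ge C'k^{-1/2}$. By (5), the decreasing sequence $s^k$ tends to a zero of $\Phi'$, which must be $0$. Hence $t^k$ and $\lambda^k$ also tend to $0$. ∎

## References

[1] T.-H. Huang, A. El Gamal and H. El Gamal, "A linearly convergent Douglas-Rachford splitting solver for Markovian information-theoretic optimization problems," arXiv:2203.07527.

[2] N. Tishby, F. C. Pereira and W. Bialek, "The information bottleneck method," *Proc. Allerton Conf.*, 1999.

[3] A. Makhdoumi, S. Salamatian, N. Fawaz and M. Médard, "From the information bottleneck to the privacy funnel," *Proc. IEEE ITW*, 2014.

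[4] G. Li and T. K. Pong, "Douglas-Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems," *Math. Program.*, vol. 159, 2016.

[5] A. Themelis and P. Patrinos, "Douglas-Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020.

[6] F. Atenas, "Understanding the Douglas-Rachford splitting method through the lenses of Moreau-type envelopes," arXiv:2303.16394.

[7] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, vol. 18, 2018.

[8] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] K. Guo, D. Han and X. Yuan, "Convergence analysis of Douglas-Rachford splitting method for 'strongly + weakly' convex programming," *SIAM J. Numer. Anal.*, vol. 55, 2017.

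[10] M. N. Dao and H. M. Phan, "Adaptive Douglas-Rachford splitting algorithm for the sum of two operators," *SIAM J. Optim.*, vol. 29, 2019.

[11] S. Agmon, E. Benger, O. Ordentlich and N. Tishby, "Critical slowing down near topological transitions in rate-distortion problems," arXiv:2103.02646.

[12] J. Zhong, M. Assaad and S. Sreekumar, "Information bottleneck under perfect privacy," arXiv:2608.11003.

[13] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, 1963.

[14] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[15] D. Drusvyatskiy and A. S. Lewis, "Generic nondegeneracy in convex optimization," *Proc. Amer. Math. Soc.*, vol. 139, 2011.

[16] S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.*, vol. 17, 1992.

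[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
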